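# Bayes-Optimal Planning via Imitation of a Discreet Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to train a robot under partial observability is to imitate a planner that sees the whole map. Such a planner never has to gather information, so its student can be far from optimal. Existing guarantees either restrict the environment or compare the student with a weaker benchmark than the best policy. We show that a change to the planner's objective removes this limitation in every finite-horizon POMDP.

We train a sequence model on the planner's actions and observations, followed by the map. The planner is penalized whenever its plan helps that model to predict the map. If each round of training has excess log-loss at most $\varepsilon$, then after $T\ln|\mathcal A|/\varepsilon$ rounds the imitating policy is within $12\sqrt\varepsilon$ of Bayes-optimal, where $T$ is the horizon and $\mathcal A$ is the action set. The procedure uses no posterior, no exploration distribution and no observability assumption, and it plans only in single known worlds.

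We also prove three lower bounds. The rate $\sqrt\varepsilon$ is optimal. Without predicting the map, a reduction needs exponentially small error or exponentially many rounds. The planner's search over plans, which can be expensive, is unavoidable with a black-box simulator.

## I. Introduction

Choudhury et al. [1] train policies for information gathering and graph search by imitating a *clairvoyant oracle*, which knows the map at training time. They show that the student in effect imitates a *hallucinating oracle*, which averages the clairvoyant action values over the posterior. This is the QMDP rule [2]. It has no reason to take an action whose only benefit is information. Their example is a robot in a dark room that never learns to use the light switch, and they leave open how to give the oracle the missing incentive. We study the general form of that question:

> Can an oracle that plans in one known world at a time be given an objective such that imitating it yields the Bayes-optimal policy, whatever the prior?

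### A. Motivation

The difficulty already appears in graph search, where the aim is to expand few vertices. Let the start have children $s,u_1,\dots,u_k$. One uniformly random $u_j$ has a valid edge to the goal. The vertex $s$ has edges to $k$ dead ends, and only the $j$-th of these edges is valid.

Expanding the start, then $s$, then $u_j$ costs three expansions. With $r$ candidates left, however, the expected clairvoyant cost-to-go is $2-1/r$ for a candidate and $2$ for $s$. The hallucinating oracle therefore never expands $s$, and it pays $(k+3)/2$ on average. Perfect imitation loses a factor linear in the size of the graph.

### B. Key Idea

Describe the world by first listing the observations along a plan and then listing the map. If the plan was chosen from the observations alone, this description cannot be shorter on average than the entropy of the prior. This holds for every predictor used to write the description, however inaccurate. If the plan was chosen by looking at the map, its actions are hints, and a trained predictor can use them to shorten the description.

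We therefore charge the oracle for the description length that its plan saves. The unknown optimal policy pays nothing in expectation, so an inaccurate predictor cannot push the oracle away from it. An oracle that relies on hidden information does pay, once the predictor has been trained on its demonstrations. Alternating the two steps yields demonstrations that have high reward and can be imitated.

### C. Contributions

1. We reduce Bayes-optimal planning in any finite POMDP to next-symbol prediction and planning in known worlds (Theorem 1). The error bound does not grow with the horizon or with the number of worlds, observations or actions. To our knowledge, it is the first guarantee for imitation of a privileged expert against the Bayes-optimal policy that assumes nothing about the environment.
2. We give an online variant whose oracle only maximizes a score (Theorem 2). Under linear realizability it needs polynomially many worlds and oracle calls, and all its updates take polynomial time.
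3. We obtain near-optimal policies, under arbitrary priors, for budgeted informative path planning and for heuristic search (Section V).
4. We show that the rate, the prediction of the map and the oracle's search are each necessary (Theorem 3).

These results are reductions. They do not solve general POMDPs in polynomial time, and Section VII describes the cost that remains.

## II. Background

### A. Imitation of Privileged Experts

The bounds in [1] are relative to the hallucinating oracle. They give a $1-1/e$ approximation for adaptive submodular utilities without a travel budget. The failure to gather information is studied in [3, 4].

Later guarantees require that the hidden context is eventually identified [5], or that the state is exactly or approximately decodable [6, 7]. Poddar et al. [8] show that on-policy distillation recovers posterior sampling. That rule also ignores the vertex $s$ in our example.

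Another line of work adapts the teacher by keeping it close to the student [9, 10, 11]. We know of no global guarantee of the present kind for these methods. Section VII explains why we penalize through the predictor instead.

### B. Reductions to Supervised Learning

DAgger and AggreVaTe compete with the expert they are given [12, 13]. Conservative policy iteration and PSDP compete with the optimal policy, but their error is multiplied by a distribution mismatch coefficient, which can be exponential in $T$ [14, 15]. Under a cryptographic assumption, reinforcement learning is harder than regression [16].

Access to the hidden state or to sampled worlds makes the statistical problem easy. The resulting algorithms call a POMDP planner [17] or search over policies [18].

### C. Penalizing Foresight

Information relaxation [19] charges a clairvoyant planner a penalty that has nonpositive mean under every admissible policy. Lemma 1 below supplies a penalty of this kind. The usual penalties require conditional expectations under the true model. Chen et al. [20] show that $T+1$ exact dual iterations reach the optimal value, and their regression version relies on a supplied state sampler.

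Ortega et al. [21] explain how sequence models mistake an informed expert's actions for evidence. Adversarial predictors and mutual information constraints have been used to separate luck from skill in offline learning [22, 23]. We add a penalty that is valid without knowing the conditionals, and an analysis that tolerates prediction errors placed anywhere.

## III. Problem Formulation

### A. POMDPs

A world $\phi$ is drawn from an unknown prior $P$ on a finite set. The agent observes $o_1$, and for $t=1,\dots,T$ it chooses $a_t\in\mathcal A$ and observes $o_{t+1}$. The action set may depend on $t$. The history is $\psi_t=(o_1,a_1,\dots,o_t)$, and a *plan* is a sequence $\xi=(a_1,\dots,a_T)$.

Each observation is a known function of $\phi$ and the preceding actions. The total reward $R(\phi,\xi)\in[0,1]$ is also a known function. Every finite POMDP takes this form once its random draws are included in $\phi$ [18].

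A *policy* $\pi$ chooses actions from histories alone. In world $\phi$ it produces plan $\xi$ with probability $\pi(\xi\mid\phi)=\prod_t\pi(a_t\mid\psi_t)$. Write $J(\pi)$ for its expected reward and $J^*=\max_\pi J(\pi)$. We also use the cost $c=1-R$ and its expectation $C(\pi)=1-J(\pi)$.

### B. The Supervised Learner

An *oracle* is any rule $q(\xi\mid\phi)$ for choosing a plan in a known world. Its *transcript* is
$$(o_1,a_1,o_2,\dots,a_T,o_{T+1},\phi).$$
A *sequence model* $M$ specifies a distribution for each entry given the previous entries. On the transcript of $(\phi,\xi)$ it factors as $M=\pi(\xi\mid\phi)\,W(\phi\|\xi)$. Here $\pi$ is a policy, and
$$W(\phi\|\xi)=W(o_1)\prod_{t=1}^T W(o_{t+1}\mid\psi_t,a_t)\cdot W(\phi\mid\psi_{T+1}).$$
We call $W$ the *predictor*. It may put mass on impossible transcripts.

The learner receives transcripts from a distribution $D$ and returns a model $M$. Its *error* is
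$$d^2(D,M)=\sum\big(\sqrt D-\sqrt M\big)^2\le \mathrm{KL}(D\|M).$$
The right side is the excess log-loss over the best possible model, summed over the symbols of a transcript. Hellinger analyses of log-loss imitation go back at least to [24]. We assume nothing about how the learner works or where it errs.

## IV. Imitation of Discreet Oracles

Let $\hat P$ be a density model fitted to the maps alone, with $\varepsilon_0=\mathrm{KL}(P\|\hat P)<\infty$. We will only evaluate $\hat P$. We never condition it or sample from it.

**Definition 1 (Discretion).** The discretion of plan $\xi$ in world $\phi$, relative to a predictor $W$, is
$$h_W(\phi,\xi)=\frac{2\hat P(\phi)}{\hat P(\phi)+W(\phi\|\xi)}\in[0,2].$$

This has the form of an optimal discriminator [25]. It is small when the plan makes the world much easier to predict. For intuition, suppose the learner is exact. Then $\pi W=Pq$, so
$$\mathbb E\ln\frac{W(\phi\|\xi)}{P(\phi)}=\sum_t I(a_t;\phi\mid\psi_t).$$
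This is the directed information [26] that the actions carry about the world. It vanishes exactly when the oracle acts like a policy.

The first lemma says that no predictor can penalize a policy on average.

**Lemma 1.** For every predictor $W$ and every policy $\pi^\circ$,
$$\mathbb E_{\phi\sim P,\ \xi\sim\pi^\circ}\big[\ln h_W(\phi,\xi)\big]\ge-\varepsilon_0 .$$

*Proof.* See Appendix A.

The second says that, after discounting by discretion, an oracle scores little better than its own imitator.

**Lemma 2.** Let $D$ be the transcript distribution of any oracle, and let $M=(\pi,W)$ be any model. For every function $f(\phi,\xi)\in[0,1]$,
$$2\,\mathbb E_D[f\,h_W]\le 1+\mathbb E_{\phi\sim\hat P,\ \xi\sim\pi}[f^2]+9\,d^2(D,M).$$

*Proof.* See Appendix B.

Lemma 1 concerns the comparator's trajectories and requires no accuracy from $W$. Lemma 2 requires accuracy only on the training distribution. This is why no mismatch coefficient appears.

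## V. Approach

### A. Algorithms

#### 1) Batch learner

In each world the oracle chooses from a *library*, which is a list of $K$ plans. The library may be random and may depend on the world, but the rule generating it is the same in every round. The *full library* contains all $K\le|\mathcal A|^T$ plans. The *miss probability* of a policy $\pi^\circ$ is the probability that its plan is not in the library.

**Algorithm 1 (Discreet imitation).** The inputs are $\beta>0$ and a number of rounds $N$.

1. Fit $\hat P$ to sampled maps.
2. For $i=1,\dots,N$:
   - Generate transcripts as follows. Draw $\phi\sim P$ and a library. Choose an entry $\xi$ with probability proportional to
   $$w_i(\phi,\xi)=\prod_{j<i}e^{-\beta c(\phi,\xi)/2}\,h_{W_j}(\phi,\xi).$$
   - Train $M_i=(\pi_i,W_i)$ on these transcripts, whose distribution we call $D_i$.
3. Return the policy $\hat\pi$ that picks $i$ uniformly and follows $\pi_i$ for the whole episode.

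The oracle runs multiplicative weights [27] separately in each world. Only $\pi_1,\dots,\pi_N$ are needed at test time.

**Theorem 1.** Let $\bar\varepsilon=\frac1N\sum_i d^2(D_i,M_i)$. For every prior, and every policy $\pi^\circ$ with miss probability $p$,
$$C(\hat\pi)\le(1+\beta)^2\Big(C(\pi^\circ)+\frac\Delta\beta\Big),\qquad \Delta=9\bar\varepsilon+3\varepsilon_0+4p+\frac{2\ln K}{N}.$$
If $\bar\varepsilon$, $\varepsilon_0$, $p$ and $(\ln K)/N$ are all at most $\varepsilon$, and $\beta=3\sqrt\varepsilon$, then $J(\hat\pi)\ge J(\pi^\circ)-12\sqrt\varepsilon$. In particular, with the full library and $N\ge T\ln|\mathcal A|/\varepsilon$,
$$J(\hat\pi)\ge J^*-12\sqrt\varepsilon .$$

*Proof.* See Appendix C.

The required accuracy does not depend on $K$, and the number of rounds depends only on $\ln K$.

#### 2) Online learner

Theorem 1 asks the learner to fit each $D_i$. Our second algorithm needs only fixed targets determined by the POMDP, and its oracle maximizes instead of sampling.

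Let $V^*(\psi)$ and $Q^*(\psi,a)$ be the optimal expected values of the total reward $R$ given a history. Thus $V^*(\psi_{T+1})=\mathbb E[R\mid\psi_{T+1}]$. Define the *tilted predictor* $W^\beta$ from the true conditionals by
$$W^\beta(o\mid\psi,a)\propto P(o\mid\psi,a)\,e^{\beta V^*(\psi,a,o)},\qquad W^\beta(\phi\mid\psi_{T+1})\propto P(\phi\mid\psi_{T+1})\,e^{\beta R(\phi,\xi)} .$$
Write the log-loss on the remainder of a transcript after $\psi_t$ as
$$\ell(W;\phi,\xi,t)=-\sum_{s=t}^T\ln W(o_{s+1}\mid\psi_s,a_s)-\ln W(\phi\mid\psi_{T+1}).$$

**Algorithm 2 (Online discreet imitation).** The inputs are $\beta$, $N$, features with $\|x(\psi,a)\|\le1$, and an online learner of predictors $W_i$. Set $v_1=0$. For $i=1,\dots,N$:

1. Let $\pi_i(\psi)\in\arg\max_a\langle v_i,x(\psi,a)\rangle$.
2. Draw $\phi\sim P$ and a uniform $t\in\{1,\dots,T\}$. Run $\pi_i$ in $\phi$ to obtain $\psi_t$.
3. The oracle completes the plan so as to maximize $\beta R(\phi,\xi)+\ell(W_i;\phi,\xi,t)$. Let $a_t$ be its first action.
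4. Set $v_{i+1}=v_i+x(\psi_t,a_t)-x(\psi_t,\pi_i(\psi_t))$. Give the online learner the loss $\ell_i=\ell(\,\cdot\,;\phi,\xi,t)$.

Return the uniform mixture $\hat\pi$ of the $\pi_i$.

The roll-in is that of DAgger [12], and the update of $v$ is the preference perceptron [28].

**Theorem 2.** Suppose that $Q^*=\langle v^*,x\rangle$ at all possible histories, with $\|v^*\|\le B$. Suppose also that $\mathbb E\sum_i[\ell_i(W_i)-\ell_i(W^\beta)]\le N\varepsilon_{\rm reg}$. Then
$$\mathbb E\,J(\hat\pi)\ge J^*-T\Big(\frac{\varepsilon_{\rm reg}}\beta+\frac{(T+1)\beta}8+\frac{2B}{\sqrt N}\Big).$$

*Proof.* See Appendix D.

**Corollary 1.** Suppose $Q^*$ is as in Theorem 2, with $B\ge1$, and that:

- the final history determines the reward;
- each observation is one symbol, and the map is a string of $n$ symbols;
- the true law of each such symbol $y$ after a prefix $u$ is proportional to $\exp\langle\theta_P,z(u,y)\rangle$ on a known set of allowed symbols;
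- $V^*(\psi,a,o)=\langle\theta_V,z((\psi,a),o)\rangle$.

Here the features $z$ are known, $\|z\|\le1$, and the unknown parameters have norm at most $B$. Then for $\gamma\le1$, Algorithm 2 with online gradient descent has expected suboptimality at most $\gamma$ after $O(B^2T^6(T+n)^2/\gamma^4)$ worlds and oracle calls. Each update takes time polynomial in $T$, $n$, $|\mathcal A|$, the alphabet size and the feature dimension.

*Proof.* See Appendix D.

### B. Application to Informative Path Planning

In the Hidden-Con problem of [1], the actions are sensing locations and the robot has a known travel budget. Let $R$ be the fraction of the scene covered. An infeasible action is replaced by a fixed feasible one, or does nothing if none exists. Theorem 1 then gives a policy within $12\sqrt\varepsilon$ of the best adaptive policy, under any prior and without submodularity.

Smaller libraries give cheaper oracles.

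- **Few deviations.** Fix a deterministic base policy, such as one trained as in [1]. Let the library contain the plans that depart from it at most $r$ times, so that $K\le(T|\mathcal A|)^r$. Then $\hat\pi$ competes with every policy that overrides the base at most $r$ times, at adaptively chosen moments. The oracle runs in polynomial time for fixed $r$.
- **Sampled plans.** Suppose a sampler, which may see the map, proposes the plan of a deterministic policy $\pi^\circ$ with probability at least $1/\kappa$ in each world. Then $K=\lceil\kappa\ln(1/\varepsilon)\rceil$ independent proposals give $p\le\varepsilon$. Poor coverage costs computation but does not tighten the required accuracy. A related separation for language model alignment appears in [29].

### C. Application to Search Based Planning

In the Opt-Heur problem of [1], an action expands a vertex of the open list, and the aim is to reach the goal with few expansions. On a graph with $n$ vertices, take $T=n$ and let $c$ be the number of expansions divided by $n$. Infeasible actions are handled as above.

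**Corollary 2.** Assume the start differs from the goal. Use the full library, with $\bar\varepsilon,\varepsilon_0\le\beta^2/(18n)$ and $N\ge18n^2\ln n/\beta^2$. Then, for every prior, the expected number of expansions of $\hat\pi$ is at most $(1+\beta)^3$ times the minimum over all search policies.

*Proof.* We have $\Delta/\beta\le\beta/n$, and every policy has $C\ge1/n$. Apply Theorem 1. ∎

By Section I-A, the corresponding ratio for the hallucinating oracle can be $\Omega(n)$.

## VI. Limits of Reductions

A *reduction* is a randomized procedure that learns about $P$ only through at most $N$ adaptive calls to a learner. In each call it specifies an oracle and receives a model of that oracle's transcripts with error at most $\varepsilon\le1$. It finally outputs a policy $\hat\pi$. Its computation is unlimited, except as stated in part (c).

**Theorem 3.** In each of the following settings, every reduction has an instance and an admissible learner for which the stated bound holds.

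**(a) Rate.** For any $N$, $\ \mathbb EJ(\hat\pi)\le J^*-\sqrt\varepsilon/2$.

**(b) Predicting the map.** Suppose transcripts omit the map, but include the reward and any label of $k-1$ bits chosen by the oracle. The instance has horizon $k+1$, at most 72 actions, maps of $72k+1$ bits and $J^*=1$, while
$$\mathbb EJ(\hat\pi)\le\tfrac12+72^{-k}+N2^{-k/2}/\varepsilon .$$

**(c) Search.** Suppose the observation function is a black box. Each oracle evaluates it at most $L$ times per transcript, and the reduction itself evaluates it at most $L$ times. Ordinary clairvoyant action values are free. For any $K=2^{k+1}$ with $k\ge1$, the instance has $K$ plans and $J^*=1$, while
$$\mathbb EJ(\hat\pi)\le\tfrac12+\frac{6N(L+1)}{\varepsilon K}.$$

Parts (a) and (b) hold even when error is measured by KL divergence.

*Proof.* See Appendix E.

The label in (b) can hold an oracle action or value. On that instance, such labels require $N/\varepsilon=\Omega(2^{k/2})$ to reach value $3/4$. Algorithm 1 reaches it with constant $\varepsilon$ and $O(k)$ rounds. Part (c) shows that its linear dependence on $K$ per transcript is optimal up to a logarithmic factor at constant $\varepsilon$.

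## VII. Discussion and Future Work

### A. How expensive is the oracle?

It is more expensive than Dijkstra's algorithm, because its objective depends on the history. Enumeration takes $O(KN)$ model evaluations per transcript.

The problem is nevertheless deterministic and fully observed. For polynomial-time models and simulators, the maximization in Algorithm 2 can be done with an NP oracle. So can the sampling in Algorithm 1, to any inverse-polynomial accuracy [30]. POMDP planning, in contrast, is PSPACE-hard [31]. Identifying predictor classes with fast oracles is the main problem we leave open.

### B. Why not keep the oracle close to the student?

With an exact learner, $qP/W=\pi$. Dividing by the predictor and multiplying by the student then agree, as in Blahut's algorithm [32].

They differ once the learner errs. Take a single world in which one of $K$ plans is rewarded, and start from the uniform oracle. A student can drop that plan with error at most $2/K$. An oracle proportional to $\pi e^{\beta R}$ will then never propose it again. Lemma 1 rules out this failure for the discreet oracle.

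### C. How much of the map must be predicted?

The error in Theorem 1 is a total over the transcript, which is demanding for large maps. One may replace $\phi$ by any statistic that determines the observations and rewards of all plans. Theorem 3(b) shows that short labels do not suffice in general. We have not evaluated either algorithm experimentally.

## Appendix A: Proof of Lemma 1

The pair $(\pi^\circ,W)$ is itself a sequence model, and distinct pairs $(\phi,\xi)$ have distinct transcripts. Hence
$$\sum_{\phi,\xi}\pi^\circ(\xi\mid\phi)\,W(\phi\|\xi)\le1. \tag{1}$$
With $\phi\sim P$ and $\xi\sim\pi^\circ$, this gives $\mathbb E[W/P]\le1$. Also $\mathbb E[\hat P/P]\le1$. By Jensen's inequality,
$$\mathbb E\ln h_W=\mathbb E\ln\frac{\hat P}P-\mathbb E\ln\frac{\hat P+W}{2P}\ge-\varepsilon_0-\ln\mathbb E\frac{\hat P+W}{2P}\ge-\varepsilon_0.\qquad∎$$

## Appendix B: Proof of Lemma 2

Fix $(\phi,\xi)$ and set
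$$x=\sqrt{P(\phi)q(\xi\mid\phi)},\qquad y=\sqrt{\pi(\xi\mid\phi)W(\phi\|\xi)},\qquad s=\sqrt{\pi(\xi\mid\phi)\hat P(\phi)} .$$
Write $h=h_W(\phi,\xi)$. We claim that
$$2fh\,x^2\le f^2s^2+2x^2-y^2+9(x-y)^2. \tag{2}$$
If $x=0$, the left side is zero and the right side is nonnegative. Otherwise $\hat P(\phi)>0$, and the inequality $\hat P+W\ge2\sqrt{\hat PW}$ gives $hy\le s$. There are two cases.

If $0<x\le2y$, then
$$2fhx^2\le\frac{2fsx^2}{y}\le f^2s^2+\frac{x^4}{y^2}=f^2s^2+2x^2-y^2+\frac{(x+y)^2}{y^2}(x-y)^2 ,$$
and $(x+y)^2/y^2\le9$.

If $x>2y$, then $fh\le2$ gives
$$2fhx^2\le4x^2=2x^2-\tfrac14x^2+\tfrac94x^2\le2x^2-y^2+9(x-y)^2 .$$

This proves (2). Let $m$ be the mass that $M$ puts on strings that are not the transcript of any $(\phi,\xi)$. Summing over $(\phi,\xi)$,
$$\sum x^2=1,\qquad\sum y^2=1-m,\qquad\sum(x-y)^2=d^2(D,M)-m .$$
The sum of (2) is therefore $2\,\mathbb E_D[fh]\le\sum f^2s^2+1+9d^2(D,M)-8m$, which implies the lemma. ∎

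## Appendix C: Proof of Theorem 1

Fix the models returned by the learner. Let $f=e^{-\beta c/2}$ and $g_i=fh_{W_i}$, so that $w_{i+1}=w_ig_i$ and $0<g_i\le2$ on the support of $P$. Let $\hat C(\pi)$ be the expected cost of $\pi$ when the world is drawn from $\hat P$.

Draw $\phi\sim P$, a library $\xi^1,\dots,\xi^K$, and a plan $\xi^\circ$ from $\pi^\circ$. Define
$$Z_i=\frac{\sum_k w_{i+1}(\phi,\xi^k)}{\sum_k w_i(\phi,\xi^k)},\qquad\text{so that}\qquad\mathbb EZ_i=\mathbb E_{D_i}[g_i].$$

**Upper bound.** For $c\in[0,1]$, convexity gives
$$f^2=e^{-\beta c}\le1-(1-e^{-\beta})c\le1-\frac{\beta c}{1+\beta}.$$
By Lemma 2,
$$\mathbb EZ_i-1\le-\frac{\beta\,\hat C(\pi_i)}{2(1+\beta)}+\frac92\,d^2(D_i,M_i). \tag{3}$$

**Lower bound.** The product of the $Z_i$ equals $\frac1K\sum_kw_{N+1}(\phi,\xi^k)$. If $\xi^\circ$ is in the library, it follows that
$$\sum_i(Z_i-1)\ge\sum_i\ln Z_i\ge\sum_i\ln g_i(\phi,\xi^\circ)-\ln K .$$
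If it is not, then $Z_i\ge0$ and $\ln g_i\le1$ give
$$\sum_i(Z_i-1)\ge-N\ge\sum_i\ln g_i(\phi,\xi^\circ)-2N .$$
Take expectations and apply Lemma 1 to each $W_i$:
$$\frac1N\sum_i(\mathbb EZ_i-1)\ge-\frac\beta2C(\pi^\circ)-\varepsilon_0-2p-\frac{\ln K}N. \tag{4}$$

Averaging (3) over $i$ and comparing with (4),
$$\hat C(\hat\pi)\le(1+\beta)\Big(C(\pi^\circ)+\frac{\Delta-\varepsilon_0}\beta\Big). \tag{5}$$

**Returning to $P$.** Let $u(\phi)\in[0,1]$ be the expected cost of $\hat\pi$ in world $\phi$. The triangle inequality for the vectors $\sqrt{uP}$ and $\sqrt{u\hat P}$ gives
$$\sqrt{C(\hat\pi)}\le\sqrt{\hat C(\hat\pi)}+d(P,\hat P)\le\sqrt{\hat C(\hat\pi)}+\sqrt{\varepsilon_0}.$$
Hence $C(\hat\pi)\le(1+\beta)\hat C(\hat\pi)+(1+\beta)\varepsilon_0/\beta$. Together with (5), this proves the first claim.

Since $(1+\beta)^{-2}\ge1-2\beta$ and $C(\hat\pi)\le1$, the first claim implies
$$C(\hat\pi)\le C(\pi^\circ)+2\beta+\Delta/\beta .$$
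For $\Delta\le18\varepsilon$ and $\beta=3\sqrt\varepsilon$, the excess is at most $12\sqrt\varepsilon$. The full library has $p=0$ for every policy. ∎

## Appendix D: Proof of Theorem 2 and Corollary 1

Fix a round $i$, and condition on the earlier rounds, on $t$ and on $\psi_t$. Because $\pi_i$ is a policy, $\phi$ has the posterior law $P(\cdot\mid\psi_t)$. Let $H$ be the entropy of this law, and let $\xi$ be the oracle's plan.

**The oracle's score under $W_i$.** Let $\xi^*(\phi)$ be the continuation chosen by a deterministic optimal policy. As in (1), the numbers $\exp(-\ell(W_i;\phi,\xi^*(\phi),t))$ sum to at most one over the worlds consistent with $\psi_t$. By Gibbs' inequality, the expected loss along $\xi^*$ is at least $H$. The oracle scores at least as much as $\xi^*$ in every world, so
$$\mathbb E[\beta R(\phi,\xi)+\ell_i(W_i)]\ge\beta V^*(\psi_t)+H. \tag{6}$$

**Its score under $W^\beta$.** Along any plan, the true conditionals of the remaining observations and the map multiply to $P(\phi\mid\psi_t)$.

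Hoeffding's lemma states that $\ln\mathbb Ee^{\beta X}\le\beta\mathbb EX+\beta^2/8$ for $X\in[0,1]$. The log-normalizer of $W^\beta$ is therefore at most $\beta Q^*(\psi_s,a_s)+\beta^2/8$ at step $s$. It is at most $\beta V^*(\psi_{T+1})+\beta^2/8$ for the map. With $\eta=(T+1)\beta^2/8$, we get in every world
$$
\begin{aligned}
\beta R(\phi,\xi)+\ell_i(W^\beta)&\le-\ln P(\phi\mid\psi_t)+\beta\sum_{s=t}^T\big[Q^*(\psi_s,a_s)-V^*(\psi_{s+1})\big]+\beta V^*(\psi_{T+1})+\eta\\
&\le-\ln P(\phi\mid\psi_t)+\beta Q^*(\psi_t,a_t)+\eta .
\end{aligned}
$$
The last step uses $Q^*(\psi_s,a_s)\le V^*(\psi_s)$ for $s>t$.

Take expectations, subtract from (6), and average over the rounds:
$$\frac1N\sum_i\mathbb E\big[V^*(\psi_t)-Q^*(\psi_t,a_t)\big]\le\frac{\varepsilon_{\rm reg}+\eta}\beta. \tag{7}$$
Here and below, $\psi_t$ and $a_t$ refer to round $i$.

**The student.** Let $\delta_i=v_{i+1}-v_i$. Since $\pi_i$ is greedy, $\langle v_i,\delta_i\rangle\le0$. Also $\|\delta_i\|\le2$. Hence $\|v_{N+1}\|^2\le4N$, and
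$$\sum_i\big[Q^*(\psi_t,a_t)-Q^*(\psi_t,\pi_i(\psi_t))\big]=\langle v^*,v_{N+1}\rangle\le2B\sqrt N. \tag{8}$$
Along any policy, $\mathbb EQ^*(\psi_s,a_s)=\mathbb EV^*(\psi_{s+1})$. Telescoping gives, for uniform $t$,
$$J^*-J(\pi_i)=T\,\mathbb E\big[V^*(\psi_t)-Q^*(\psi_t,\pi_i(\psi_t))\big].$$
Combining this with (7) and (8) proves Theorem 2.

**The corollary.** Use log-linear predictors with separate parameters for observation symbols and map symbols. The final history determines $R$, so the tilt leaves the map's conditional law unchanged. Thus $W^\beta$ has parameter $(\theta_P+\beta\theta_V,\theta_P)$, of norm at most $3B$ when $\beta\le1$.

Each $\ell_i$ is convex, with gradient norm at most $2(T+n)$. On a ball of radius $\rho$, online gradient descent started at the centre has regret at most $\rho G\sqrt N$ for $G$-Lipschitz convex losses [33]. We may therefore take $\varepsilon_{\rm reg}=6B(T+n)/\sqrt N$.

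Choose $\beta=\sqrt{8\varepsilon_{\rm reg}/(T+1)}$. The suboptimality is then at most $T\sqrt{(T+1)\varepsilon_{\rm reg}/2}+2BT/\sqrt N$. For the stated $N$ with a large enough constant, this is at most $\gamma$, and $\beta\le1$. ∎

## Appendix E: Proof of Theorem 3

Each part uses a family of instances indexed by a uniformly random secret $S$, together with a *null instance*. The *null run* of the reduction receives exact answers computed in the null instance, so it is independent of $S$.

On instance $S$, the learner returns the null answer whenever that answer has error at most $\varepsilon$. Otherwise it returns the exact law. The expected value of the output is at most that of the null run's output, plus the probability that the two runs differ. We bound this sum on average over $S$, so some $S$ satisfies the bound.

**(a)** The world is a bit $b$, nothing is observed, and the single action is rewarded if it equals $b$. Let $P_S(b=1)=\frac12+S\sqrt\varepsilon/2$ for $S=\pm1$. The null prior $P_0$ is uniform.

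For every oracle, the KL error of the null answer is $\mathrm{KL}(P_S\|P_0)\le\chi^2(P_S\|P_0)=\varepsilon$. The runs therefore never differ. The output has average value $\frac12$, whereas $J^*=\frac12+\sqrt\varepsilon/2$.

**(b)** The world is a pair $(y,b)$ with $y\in\{0,1\}^{k\times72}$ and $b\in\{0,1\}$. At step $t\le k$, the agent picks $a_t\in\{1,\dots,72\}$ and sees $y_{t,a_t}$. It then makes a binary guess $\hat b$ and is rewarded if $\hat b=b$.

For $S\in\{1,\dots,72\}^k$, let $\chi_S(y)=(-1)^{\sum_ty_{t,S_t}}$. The null prior $P_0$ is uniform, and
$$P_S(y,b)=P_0(y,b)\big(1+(-1)^b\chi_S(y)\big).$$
Under $P_S$, the bit $b$ is the parity of the cells in $S$, so $J^*=1$.

Any fixed policy has value $\frac12+\frac12\mathbb E_0[(-1)^{\hat b}\chi_S(y)]$ under $P_S$. Given the history, $\chi_S$ has mean zero under $P_0$ unless $(a_1,\dots,a_k)=S$. The average value over $S$ is thus at most $\frac12+72^{-k}$.

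Now fix an oracle from the null run. Let $Y$ consist of its actions, observations and label. Then $Y$ takes at most $2\cdot144^k\cdot2^{k-1}=288^k$ values. The transcript $(Y,R)$ is equivalent to $(Y,b)$.

For each pair $(Y,b)$ with $\rho=P_0(Y\mid b)>0$, define $F(y)=\Pr(Y\mid y,b)/\rho$. Under uniform $y$ we have $\mathbb EF=1$ and $0\le F\le1/\rho$. Let $\hat F(S)=\mathbb E[F\chi_S]$. The transcript laws satisfy
$$D_S(Y,b)=D_0(Y,b)\big(1+(-1)^b\hat F(S)\big).$$
Therefore
$$\mathrm{KL}(D_S\|D_0)\le\chi^2(D_S\|D_0)=\sum_{Y,b}\frac\rho2\,\hat F(S)^2 .$$

We bound the Fourier coefficients by hypercontractivity, as in [35]. The $(4/3,2)$ inequality [34] states that $\sum_U3^{-|U|}\hat F(U)^2\le\|F\|_{4/3}^2$, where $U$ ranges over all sets of coordinates. Here
$$\|F\|_{4/3}^2=(\mathbb EF^{4/3})^{3/2}\le\rho^{-1/2}.$$
Each $S$ corresponds to a distinct set of size $k$. By Cauchy–Schwarz,
$$\sum_S\mathrm{KL}(D_S\|D_0)\le3^k\cdot\frac12\sum_b\sum_Y\sqrt\rho\le3^k\,288^{k/2}.$$
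Dividing by $72^k$, the average KL error of the null answer is at most $2^{-k/2}$. By Markov's inequality and a union bound over the calls, the runs differ with probability at most $N2^{-k/2}/\varepsilon$.

**(c)** The world is a uniform pair of bits $(b,z)$. The first $k$ binary actions spell a string $u$. The agent then sees $b$ if $u=S$, and $z$ otherwise. Its last action guesses $b$. There are $K=2^{k+1}$ plans, and $J^*=1$.

The reward function does not depend on $S$, so neither do the clairvoyant values. In the null instance the agent always sees $z$. Any fixed policy has average value at most $\frac12+2^{-k-1}$.

Fix an oracle from the null run. Let $p(u)$ be the probability that, in the null instance, it evaluates or outputs a plan beginning with $u$. Then $\sum_up(u)\le L+1$. Running it on the same randomness in both instances gives
$$d^2(D_S,D_0)\le2\,\mathrm{TV}(D_S,D_0)\le2p(S).$$
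The null answer is thus inadmissible with probability at most $2(L+1)/(\varepsilon2^k)$. The reduction's own evaluations hit $S$ with probability at most $L/2^k$. In total,
$$\mathbb EJ(\hat\pi)\le\frac12+2^{-k}\Big(\frac12+L+\frac{2N(L+1)}\varepsilon\Big)\le\frac12+\frac{6N(L+1)}{\varepsilon K}.\qquad∎$$
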